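\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}

\begin{document}

\title[Optimal depth-width trade-offs]{Optimal Depth-Width Trade-offs for Neural Networks via Horseshoes in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How wide must a network become if it has to do the work of a deeper one? We determine the worst-case answer for ReLU networks, up to a constant factor in the exponent. Replacing $L$ hidden layers of width $m$ by $l$ hidden layers costs width $2^{\Theta(mL/l)}$, whenever $2\le l<L$ and $l$ is subexponential in $m$. The lower bound holds for constant $L^1$ error under a suitable distribution, with no restriction on the weights. Counting oscillations or linear regions gives only $m^{O(L/l)}$. The result comes from dynamics. In every dimension, the $k$-th iterate of a ReLU map of entropy $h$ can be approximated with $l$ layers of width $2^{O(kh/l)+o(k)}$, and we construct maps with one hidden layer for which the required width is $2^{kh/l+O(1)}$. Moreover, we obtain exponential separations between all adjacent fixed depths for semi-algebraic units, and for smooth activations such as sigmoid, tanh, GELU and SiLU with exponentially large weights.
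\end{abstract}

\maketitle

\section{Introduction}

Depth is not needed for a neural network to represent a function. One hidden layer approximates every continuous function on a compact set \cite{Cyb89}, and two hidden ReLU layers compute every continuous piecewise linear function exactly \cite{BHRSY26}. What depth can do is to save width. The basic quantitative question is how much it can save: if a function is computed with $L$ layers of width $m$, what width is needed with only $l<L$ layers?

Two kinds of lower bounds are known. The first kind counts oscillations or linear regions \cite{MPCB14,Tel16,ABMM18,MSS19} and gives width about $m^{L/l}$. It is strong when $L/l$ is large, but it is only polynomial for fixed depths. The second kind is exponential in the input dimension and concerns adjacent depths. Eldan and Shamir \cite{ES16} and Daniely \cite{Dan17} separated one hidden layer from two. Recently, Safran \cite{Saf26} separated every pair of adjacent fixed depths for ReLU networks: the deeper network has width polynomial in the dimension, and the shallower one needs exponential width, whatever its weights. For smooth activations, Ren, Wang and Lee \cite{RWL26} separated constant from logarithmic depth under a polynomial bound on the weights.

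Bounds of the first kind have a dynamical explanation. Chatziafratis et al.\ derived them from periodic orbits \cite{CNPW19,CNP20}, and Sanford and Chatziafratis from itineraries \cite{SC21}. Bu, Zhang and Luo \cite{BZL20} showed that if an interval map $f$ has topological entropy $h$, then a good uniform approximation of $f^k$ by $l$ ReLU layers has width $2^{\Omega(kh/l)}$. They asked for entropy bounds in $L^p$, and \cite{CNP20} proposed a study of metric entropy. These works are one-dimensional. In dimension $d$, a layer of width $m$ can multiply the number of linear regions by about $(m/d)^d$ \cite{MPCB14}. Counting regions therefore loses a factor $d$ in the exponent, and gains nothing from the larger entropy available in high dimension.

In this work, we show that this loss can be avoided. We construct a horseshoe in $\R^d$, generated by one ReLU layer of width $7d$, whose entropy is $2d$ and whose iterates need width $2^{kh/l}$ with no division by $d$. This gives the lower bound $2^{\Omega(mL/l)}$, which strengthens both kinds of bounds for ReLU networks, and we prove that it is optimal. We also show that entropy is always an upper bound. Finally, we extend the separation between adjacent depths to semi-algebraic units and to smooth activations. To our knowledge, for sigmoidal activations such a separation was known only between one and two hidden layers.

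The closest earlier result is the hierarchy of \cite{Saf26}. We claim no novelty for the scheme of removing one layer at a time by restricting to a smaller copy of the problem. Fractal distributions were used for depth separation in \cite{MSS19}, and reading digits layer by layer goes back at least to \cite{BMM98}. Our main new ingredient is a Cantor set that branches into $4^d$ pieces at each level, can be decoded by one layer of linear width per level, and meets any hyperplane in at most $2^{d-1}$ pieces of \emph{any} level.

\section{Preliminaries}

Logarithms are in base $2$. We write $z_+=\max\{z,0\}$, applied to vectors coordinatewise, and $Q=[0,1]^d$.

\subsection{Background on entropy}
Let $f$ be a continuous map of a compact metric space, with topological entropy $h_{top}(f)$. Let $\mu$ be an invariant probability measure. We write $h_\mu(f,\mathcal P)$ for the entropy relative to a finite Borel partition $\mathcal P$, and $h_\mu(f)=\sup_{\mathcal P}h_\mu(f,\mathcal P)$ for the metric entropy. One always has $h_\mu(f)\le h_{top}(f)$. For the full shift on $N$ symbols with the uniform product measure, both equal $\log N$. These facts, and the following form of the Shannon--McMillan--Breiman theorem, can be found in \cite{Pet83}.

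\begin{lem}\label{lem:smb}
Let $\mu$ be ergodic and $\epsilon>0$. As $u\to\infty$, a set of measure at least $1-\epsilon$ is covered by at most $2^{uh_\mu(f,\mathcal P)+o(u)}$ atoms of $\bigvee_{i=0}^{u-1}f^{-i}\mathcal P$.
\end{lem}

\subsection{Neural networks and their units}
A \emph{$\sigma$-network} alternates affine maps with coordinatewise applications of $\sigma:\R\to\R$, and begins and ends with an affine map. For a ReLU network, $\sigma(z)=z_+$. By \emph{layers} and \emph{nodes} we always mean hidden ones. A network has \emph{depth} $l$ and \emph{width} $m$ if it has at most $l$ layers with at most $m$ nodes each. Depths add under composition, because consecutive affine maps merge.

Most of our lower bounds hold for the following units, which include those of \cite{Tel16,BZL20}.

\begin{Def}
Let $t,d_1,d_2\ge1$. A real function of several variables is a \emph{$(t,d_1,d_2)$ semi-algebraic unit} if there are $t$ \emph{test polynomials} of degree at most $d_1$ such that, on each set where their signs are fixed, the function is a polynomial of degree at most $d_2$.
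\end{Def}

Continuity is not required. ReLU, threshold and maximum gates are $(t,1,1)$ units. In a network of semi-algebraic units, a node may read the input and all nodes of earlier layers, and the output is an affine function of the input and all nodes.

\begin{Def}
A function $\sigma\in C^\infty(\R)$ is \emph{regular} if each derivative of order at least one is bounded, and there are two different affine functions $\ell_+,\ell_-$ such that $\sigma(z)-\ell_\pm(z)=O(|z|^{-j})$ as $z\to\pm\infty$, for every $j$.
\end{Def}

The logistic sigmoid, tanh, softplus, GELU and SiLU are regular. Next, we define the quantity that we want to determine.

\begin{Def}
Let $W(m,L,l)$ be the least $M$ with the following property. Take any real-valued ReLU network $g$ of depth $L$ and width $m$, in any input dimension, and any compactly supported probability measure $\mu$ with $0\le g\le1$ on its support. Then some ReLU network of depth $l$ and width $M$ is within $1/32$ of $g$ in $L^1(\mu)$.

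Let $W_{\rm ex}(m,L,l)\ge W(m,L,l)$ be the least $M$ such that every real-valued ReLU network of depth $L$ and width $m$ is equal everywhere to one of depth $l$ and width $M$.
\end{Def}

\section{Informal statement of the main results}

The first result gives the worst-case trade-off between depth and width.

\begin{thm}[Informal version of Theorem \ref{thm:tradeoff}]
For $2\le l<L$,
\[
\frac1l\,2^{\Omega(mL/l)}\le W(m,L,l)\le 2^{O(mL/l)}.
\]
The same holds for exact representation, up to a logarithmic factor in the exponent of the upper bound.
\end{thm}

The second result explains the exponent: it is the entropy of the deep network divided by the depth of the shallow one.

\begin{thm}[Informal version of Theorems \ref{thm:upper} and \ref{thm:entropy}]
In any dimension, if a ReLU map $f$ has entropy $h$, then $f^k$ can be approximated in depth $l\ge2$ and width $2^{kh/\lfloor l/2\rfloor+o(k)}$. In any dimension $d$, there is a ReLU map with one layer of width $7d$ and a horseshoe of entropy $h=2d$, for which the least possible width is $2^{kh/l+O(1)}$ as $k\to\infty$.
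\end{thm}

The third result shows that a change of activation does not make up for a missing layer.

\begin{thm}[Informal version of Theorems \ref{thm:semi} and \ref{thm:smooth}]
For every fixed $L\ge2$, some network of depth $L$ and width $m$ needs width $2^{\Omega(m)}$ in depth $L-1$. This holds for a ReLU network against semi-algebraic units with unrestricted weights. It also holds for every regular activation, when the shallow network may use weights as large as a fixed power of the exponential weights of the deep one.
\end{thm}

\section{Entropy and the width of ReLU networks}

\subsection{Upper bounds}
Order the $n$ nodes of a ReLU network layer by layer. The \emph{pattern} $\pi(x)\in\{0,1\}^n$ records which pre-activations are positive at the input $x$. We first show that two layers can handle any list of patterns.

\begin{lem}\label{lem:block}
Let $g$ be a ReLU network with $n$ nodes and $b$ outputs, and let $\Pi\subset\{0,1\}^n$. There are ReLU networks $g_\eta$, $\eta>0$, of depth $2$ and width $(n+2b)|\Pi|$, which are bounded on compact sets uniformly in $\eta$, with the following property. For each $x$ and all sufficiently small $\eta$, we have $g_\eta(x)=g(x)$ if $\pi(x)\in\Pi$, and $g_\eta(x)=0$ otherwise.
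\end{lem}

\begin{proof}
For a pattern $\pi$, replace the activation of node $i$ by multiplication by $\pi_i$. The pre-activations and the outputs become affine functions $t_{\pi,i}$ and $g_{\pi,j}$ of the input. Put
\[
\Gamma_\pi=\sum_{i:\,\pi_i=1}(\eta-t_{\pi,i})_++\sum_{i:\,\pi_i=0}(t_{\pi,i})_+ ,
\]
and let the $j$-th output of $g_\eta$ be
\[
\sum_{\pi\in\Pi}\Big[\big((g_{\pi,j})_+-\eta^{-2}\Gamma_\pi\big)_+-\big((-g_{\pi,j})_+-\eta^{-2}\Gamma_\pi\big)_+\Big].
\]
This has the stated size, and it is bounded in absolute value by $\sum_\pi|g_{\pi,j}|$.

Fix $x$, and let $\eta$ be smaller than every positive pre-activation at $x$. Then $\Gamma_{\pi(x)}(x)=0$. If $\pi\ne\pi(x)$, let $i$ be the first index where they differ. Then $t_{\pi,i}(x)$ is the true pre-activation of node $i$, so the $i$-th term of $\Gamma_\pi(x)$ is at least $\eta$. Hence the summand of $\pi$ vanishes once $1/\eta\ge|g_{\pi,j}(x)|$.
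\end{proof}

Both properties of $g_\eta$ survive composition. A composition of such networks is uniformly bounded on compact sets, and at each point it eventually equals the composition of the limit maps. By dominated convergence, it converges in $L^1(\mu)$ for every compactly supported $\mu$.

\begin{thm}\label{thm:upper}
Let $f:\R^d\to\R^d$ be a ReLU network, and let $\mu$ be an ergodic invariant probability measure with compact support. Fix $l\ge2$ and $\epsilon>0$. As $k\to\infty$, the map $f^k$ is within $\epsilon$ in $L^1(\mu)$ of a ReLU network of depth $l$ and width
\[
2^{kh_\mu(f)/\lfloor l/2\rfloor+o(k)}.
\]
\end{thm}

\begin{proof}
Let $X$ be the support of $\mu$, so that $f(X)\subset X$, and fix $x_0\in X$. Let $\mathcal P$ be the partition by patterns of $f$. The patterns of $f^u$ correspond to the atoms of $\bigvee_{i<u}f^{-i}\mathcal P$. Given $\epsilon'>0$, Lemma \ref{lem:smb} provides a list of at most $2^{uh_\mu(f)+o(u)}$ patterns that covers measure $1-\epsilon'$.

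Apply Lemma \ref{lem:block} to $f^u-x_0$ with this list, and add $x_0$ to the output. The limit map sends $X$ to $X$, and equals $f^u$ outside a set of measure $\epsilon'$. Compose $\lfloor l/2\rfloor$ such maps, with lengths $u$ that sum to $k$ and differ by at most one. By invariance of $\mu$, the composition equals $f^k$ outside a set of measure $l\epsilon'$. Its error is therefore at most $l\epsilon'\operatorname{diam}X$. Take $\epsilon'$ small, and then $\eta$ small.
\end{proof}

For exact representation we use a theorem of Zimmermann \cite{Zim26}: the maximum of $n$ numbers is computed by a ReLU network of depth $2$ and width $2^{O(n\log n)}$. We combine it with extended formulations, as in \cite{HL24}, and with subdivisions of polytopes, as in \cite{BBHSY25}.

\begin{lem}\label{lem:exact}
A real-valued ReLU network with at most $n$ nodes, $n\ge2$, is equal to one of depth $2$ and width $2^{O(n\log n)}$.
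\end{lem}

\begin{proof}
We define functions $m_1,\dots,m_n$ inductively. Let $\mathcal C_i$ consist of the sums of an affine function and a nonnegative combination of $m_1,\dots,m_{i-1}$. Write the pre-activation of node $i$ as $u_i-v_i$ with $u_i,v_i\in\mathcal C_i$, and put $m_i=\max\{u_i,v_i\}$. The node outputs $m_i-v_i$, so the induction continues. The network is then a difference of two elements of $\mathcal C_{n+1}$, and it suffices to treat one element $u$.

For $c\ge0$ we have
\[
c\,m_i=\max_{0\le\lambda_i\le c}\big[\lambda_iu_i+(c-\lambda_i)v_i\big].
\]
Use this to eliminate $m_n,\dots,m_1$ from $u$, in this order. At each stage, the coefficient of $m_i$ is an affine function of $\lambda_{i+1},\dots,\lambda_n$ that is nonnegative on their range. We obtain $u(x)=\max_{\lambda\in K}\Phi(\lambda,x)$, where $K\subset\R^n$ is a polytope defined by $2n$ inequalities and $\Phi$ is affine in each argument.

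Each face of $K$ has at most $2n$ facets. Hence the barycentric subdivision of $K$ has at most $(2n)^n2^{n+1}$ closed simplices $T$, counting all dimensions. By inclusion-exclusion, $1_K=\sum_Tc_T1_T$ for some integers $c_T$. Intersect this identity with a closed half-space $\{\ell\ge z\}$, take Euler characteristics, and integrate over $z$. Since $\sum_Tc_T=1$, this gives $\max_K\ell=\sum_Tc_T\max_T\ell$ for every affine function $\ell$. Thus $u$ is a linear combination of $2^{O(n\log n)}$ maxima of at most $n+1$ affine functions of $x$. Apply \cite{Zim26} to each of them.
\end{proof}

\subsection{The horseshoe}
Fix integers $d\ge1$ and $s\ge2$, and put
\[
q=2^s,\qquad n=sd,\qquad N=2^n=q^d .
\]
A \emph{symbol} is a vector $b\in\{0,1\}^n$. Split it into $d$ blocks of $s$ bits, and let $a_i(b)\in\{0,\dots,q-1\}$ be the integer written in block $i$. Let $V_0$ be the $d\times n$ matrix with $(V_0b)_i=a_i(b)/q$. The points $c(b)=\frac1{2q}\mathbf 1+V_0b$ are the centres of the $N$ cubes of side $1/q$ in $Q$. Let $R_b$ be the closed $\ell^\infty$ ball of radius $1/(4q)$ about $c(b)$.

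Now perturb this grid. Let $V$ be a matrix whose entries are within $1/(8qn)$ of those of $V_0$. Let $\rho\ge16q$, and let $A$ be a diagonal matrix with diagonal entries at least $\rho$. Define
\[
p(b)=\tfrac1{2q}\mathbf 1+Vb,\qquad \varphi_b(y)=p(b)+A^{-1}y .
\]
The box $\varphi_b(Q)$ lies within distance $3/(16q)$ of $c(b)$, and so it is contained in $R_b$.

The perturbation is small enough for block $i$ of $b$ to be read from coordinate $i$. Moreover, $p(b)$ is additive over the blocks: $p(b)=p(0)+\sum_iv_i(a_i(b))$, with vectors $v_i(a)\in\R^d$ and $v_i(0)=0$. For $1\le a<q$, the function
\[
\theta_a(z)=2q\Big[\big(z-\tfrac aq+\tfrac1{4q}\big)_+-\big(z-\tfrac aq-\tfrac1{4q}\big)_+\Big]
\]
satisfies, for $x\in R_b$, $\theta_a(x_i)=1$ if $a\le a_i(b)$ and $\theta_a(x_i)=0$ otherwise. Hence the map
\begin{equation}\label{eq:f}
f(x)=A\Big(x_+-p(0)-\sum_{i=1}^d\sum_{a=1}^{q-1}\big(v_i(a)-v_i(a-1)\big)\theta_a(x_i)\Big)
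\end{equation}
equals $A(x-p(b))$ on $R_b$. In particular, $f\circ\varphi_b$ is the identity on $Q$. The map $f$ is a ReLU network of depth $1$ and width $(2q-1)d$.

For a word $w=b_1\cdots b_j$, put $\varphi_w=\varphi_{b_1}\circ\dots\circ\varphi_{b_j}$. We call $Q_w=\varphi_w(Q)$ a \emph{cylinder of level $j$}. On the Cantor set $\Lambda=\bigcap_j\bigcup_{|w|=j}Q_w$, the map $f$ is conjugate to the full shift on $N$ symbols. From now on, $\mu$ is the measure on $\Lambda$ that gives mass $N^{-j}$ to each cylinder of level $j$. It is the average of the measures $(\varphi_w)_*\mu$ over the words of any fixed length, and
\[
h:=h_{top}(f|_\Lambda)=h_\mu(f)=sd .
\]
Our target function $F_k$ is the first coordinate of $f^k$. It is a ReLU network of depth $k$ and width $(2q-1)d$, with values in $[0,1]$ on $\Lambda$.

For a polynomial $P$, let $\norm P$ be the sum of the absolute values of its coefficients. The next lemma says that a typical $V$ puts the points $p(b)$ in general position. It is proved in Appendix \ref{app}.

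\begin{lem}\label{lem:gp}
Let $r\ge1$. For almost every $V$ as above, there is $\delta\in(0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] If $a\in\R^d$ is supported on a nonempty set $J$ of coordinates, and the symbols $b_0,\dots,b_{|J|}$ are affinely independent, then
\[
\max_i|\ip a{p(b_i)-p(b_0)}|\ge\delta\norm a_\infty .
\]
\item[(b)] If $P$ has degree at most $r$, and $S$ is a set of more than $\sum_{j<rd}\binom nj$ symbols, then $\max_{b\in S}|P(p(b))|\ge\delta\norm P$.
\end{enumerate}
For fixed $r$ and $s$, one can choose $V$ rational with $\operatorname{poly}(d)$ bits per entry and $\delta\ge2^{-\operatorname{poly}(d)}$.
\end{lem}

We now prove the main geometric estimate. With different expansion rates in the different coordinates, its bound does not grow with the level.

\begin{lem}\label{lem:hyper}
Let $V$ and $\delta$ be as in Lemma \ref{lem:gp}, let $\rho>(2d/\delta)^2$, and let $A=\operatorname{diag}(\rho,\rho^2,\dots,\rho^d)$. Then every hyperplane meets at most $2^{d-1}$ cylinders of each level.
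\end{lem}

\begin{proof}
For $a\ne0$, put $J(a)=\{j:|a_j|>\rho^{-1/2}\norm a_\infty\}$. We first show that a hyperplane with normal $a$ meets at most $2^{|J(a)|-1}$ cylinders of level one. Normalize $\norm a_\infty=1$, and let $a'$ be obtained from $a$ by setting the coordinates outside $J(a)$ to zero. If the hyperplane meets $Q_b$ and $Q_{b'}$, then $|\ip a{p(b)-p(b')}|\le d/\rho$. Hence
\[
|\ip{a'}{p(b)-p(b')}|\le d/\rho+d\rho^{-1/2}<\delta .
\]
By Lemma \ref{lem:gp}(a), the symbols of the cylinders that are met lie in an affine subspace of $\R^n$ of dimension at most $|J(a)|-1$. A point of this subspace is determined by a suitable set of $|J(a)|-1$ coordinates. So the subspace contains at most $2^{|J(a)|-1}$ symbols.

For a word $w$ of length $i$, the preimage of the hyperplane under $\varphi_w$ has normal $a^{(i)}=A^{-i}a$, which depends only on $i$. Put $J_i=J(a^{(i)})$. The number of cylinders of level $u$ that are met is therefore at most $\prod_{i<u}2^{|J_i|-1}$.

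Finally, if $j\in J_i$ and $j'>j$, then
\[
\frac{|a^{(i+1)}_{j'}|}{|a^{(i+1)}_j|}=\rho^{\,j-j'}\frac{|a^{(i)}_{j'}|}{|a^{(i)}_j|}<\rho^{-1}\rho^{1/2},
\]
so $j'\notin J_{i+1}$. Thus $\max J_{i+1}\le\min J_i$, and
\[
\sum_{i<u}(|J_i|-1)\le\sum_{i<u}(\max J_i-\min J_i)\le d-1 .\qedhere
\]
\end{proof}

\subsection{Lower bounds}
The following lemma turns an estimate of this type into a lower bound for networks. We state it for any degree, since we shall use it again in Section \ref{sec:other}.

\begin{lem}\label{lem:peel}
Suppose that, for every $j\ge1$, the zero set of each nonzero polynomial of degree at most $r$ meets at most a fraction $\beta_j$ of the cylinders of level $j$, and that $\beta_1\le1/4$.
\begin{enumerate}
\item[(a)] Every polynomial $P$ of degree at most $r$ satisfies $\norm{P-F_1}_{L^1(\mu)}\ge9/128$.
\item[(b)] Let $g$ be a network of depth $l$ with $U$ nodes in total, all of them $(t,d_1,d_2)$ units, where $d_1d_2^l\le r$. If $u\ge1$ and $lu\le k-1$, then
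\[
\norm{g-F_k}_{L^1(\mu)}\ge\tfrac9{128}(1-tU\beta_u).
\]
In particular, an error of at most $1/32$ forces $U>1/(2t\beta_u)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $\mu$ gives equal mass to the cubes $R_b$, and $q\ge4$,
\[
\int(\tfrac12-y_1)_+\,d\mu\ge\frac1q\sum_{a=0}^{q/2-1}\Big(\frac12-\frac{a+3/4}q\Big)=\frac18-\frac1{8q}\ge\frac3{32}.
\]
The same bound holds for $(y_1-\frac12)_+$. Cylinders are connected, so for at least $3/4$ of the symbols $b$, either $P\ge1/2$ throughout $Q_b$ or $P\le1/2$ throughout $Q_b$. This is also true if $P\equiv1/2$. For such $b$, the identity $F_1(\varphi_b(y))=y_1$ gives $\int|P-F_1|\circ\varphi_b\,d\mu\ge3/32$. Now average over $b$.

(b) For $0\le j\le l$, call a word $w$ of length $ju$ \emph{good} if every node in the first $j$ layers, composed with $\varphi_w$, agrees on $Q$ with a polynomial of degree at most $d_2^j$. The empty word is good.

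Let $w$ be good of length $ju$ with $j<l$, and let layer $j+1$ have $U_{j+1}$ nodes. As functions of $y\in Q$ at the input $\varphi_w(y)$, the $tU_{j+1}$ tests of this layer are polynomials of degree at most $d_1d_2^j\le r$. Discard the words $w'$ of length $u$ for which $Q_{w'}$ meets the zero set of one of these polynomials that is not identically zero. At most a fraction $tU_{j+1}\beta_u$ is discarded. On each remaining $Q_{w'}$, all tests have constant sign. So every node of layer $j+1$ is a polynomial of degree at most $d_2^{j+1}$ there, and $ww'$ is good.

It follows that at least a fraction $1-tU\beta_u$ of the words of length $lu$ are good. Let $w$ be a word of length $k-1$ that begins with such a word. On $Q$, the function $g\circ\varphi_w$ is a polynomial of degree at most $r$, while $F_k\circ\varphi_w=F_1$. Apply (a) and average over $w$. The last assertion follows from $9/256>1/32$.
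\end{proof}

We can now determine the width needed for the iterates of the horseshoe.

\begin{thm}\label{thm:entropy}
Let $d\ge1$ and $s\ge2$. For almost every $V$ and all sufficiently large $\rho$, the map \eqref{eq:f} with $A=\operatorname{diag}(\rho,\dots,\rho^d)$ has the following properties for all $1\le l<k$, where $h=sd$ is its entropy on $\Lambda$.
\begin{enumerate}
\item[(a)] Every network of $(t,1,1)$ units and depth $l$ that is within $1/32$ of $F_k$ in $L^1(\mu)$ has more than
\[
\frac1t\,2^{h\lfloor(k-1)/l\rfloor-d}
\]
nodes.
\item[(b)] Some ReLU network of depth $l$ and width $2^{h\lceil k/l\rceil+1}+d$ equals $f^k$ on $\Lambda$.
\end{enumerate}
Thus, for fixed $f$ and $l$, the least width of a ReLU network within $1/32$ of $F_k$ is $2^{kh/l+O(1)}$. For fixed $s$, the weights of $f$ can be chosen rational with $\operatorname{poly}(d)$ bits.
\end{thm}

\begin{proof}
(a) By Lemma \ref{lem:hyper}, Lemma \ref{lem:peel} applies with $r=1$ and $\beta_j=2^{d-1-hj}$. Here $\beta_1\le1/4$ because $s\ge2$. Take $u=\lfloor(k-1)/l\rfloor$.

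(b) By Lemma \ref{lem:gp}(a) with $J=\{1\}$, the first coordinates of the points $p(b)$ are at least $\delta>1/\rho$ apart. So the cylinders of level one project to disjoint closed intervals on the first axis. Since $A$ is diagonal, the same holds at every level $u$. On a cylinder $Q_w$ of level $u$ we have
\[
f^u(x)=A^u\big(x_+-\varphi_w(0)\big).
\]
The vector $\varphi_w(0)$ is a function of $x_1$ that is constant on each of these $N^u$ intervals. One layer computes it, with two nodes for each gap. Thus $f^u$ is computed on $\Lambda$ in depth $1$ and width $2N^u+d$. Compose $l$ such networks, with lengths $u\le\lceil k/l\rceil$ that sum to $k$.

The statement on the weights follows from the last part of Lemma \ref{lem:gp} and the condition on $\rho$ in Lemma \ref{lem:hyper}.
\end{proof}

Together with the upper bounds, this gives the optimal trade-off.

\begin{thm}\label{thm:tradeoff}
For all $m\ge7$ and $2\le l<L$,
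\[
\frac1l\,2^{mL/(26l)}\le W(m,L,l)\le2^{8mL/l}.
\]
The upper bound holds for arbitrarily small error in place of $1/32$. Moreover,
\[
W(m,L,l)\le W_{\rm ex}(m,L,l)\le2^{O((mL/l)\log(mL/l))}.
\]
\end{thm}

\begin{proof}
For the lower bound, take $s=2$ and $d=\lfloor m/7\rfloor\ge m/13$. Then $F_L$ has depth $L$ and width $7d\le m$. Put $u=\lfloor(L-1)/l\rfloor=\lceil L/l\rceil-1$, so that $u\ge1$ and $u\ge L/(2l)$. By Theorem \ref{thm:entropy}(a), an approximation of depth $l$ and width $M$ satisfies
\[
lM>2^{d(2u-1)}\ge2^{du}\ge2^{mL/(26l)}.
\]

For the upper bounds, cut the given network into at most $\lfloor l/2\rfloor$ blocks of consecutive layers. Each block has at most $m$ outputs and at most $\nu$ nodes, where
\[
7\le\nu=m\big\lceil L/\lfloor l/2\rfloor\big\rceil\le4mL/l .
\]
Apply Lemma \ref{lem:block} to each block, with the list of all its patterns. The composition has depth $l$ and width at most $3\nu2^\nu\le4^\nu$. It converges to the given network in $L^1$ of any compactly supported measure. For exact representation, apply Lemma \ref{lem:exact} to each output of each block instead.
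\end{proof}

\subsection{Examples}
First, take $s=2$, so that the deep network has width $7d$. Removing a single layer forces more than $2^d$ nodes, at any depth. Going from ten layers to three forces more than $2^{5d}$ nodes.

Next, consider the unperturbed matrix $V=V_0$. The map $f$ is then a product of $d$ maps of one variable. Treating each coordinate as in Theorem \ref{thm:entropy}(b), we compute $f^k$ on $\Lambda$ in depth $l$ and width $2dq^{\lceil k/l\rceil}=2^{kh/(dl)+O(1)}$. The perturbed map is conjugate to this one on its Cantor set, and yet it needs width $2^{kh/l+O(1)}$. So for $d\ge2$ no conjugacy invariant determines the width. Entropy determines its largest possible growth rate, up to the factor $l/\lfloor l/2\rfloor$ in the exponent.

Finally, the lower bound does not need a singular measure. The proof of Lemma \ref{lem:peel} uses only pointwise estimates on cylinders of level $k+1$. It therefore applies to the uniform distribution on the union of these cylinders, which has a density.

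\section{Semi-algebraic units and smooth activations}\label{sec:other}

In this section we take $A=\rho I$, and replace hyperplanes by hypersurfaces. Let $H$ be the binary entropy function.

\begin{lem}\label{lem:poly}
Let $r\ge1$ and $0<\epsilon\le1/2$, and choose $s\ge4r$ with $H(r/s)\le\epsilon$. Let $V$ and $\delta$ be as in Lemma \ref{lem:gp}, and let $\rho\ge2r/\delta$. If $P\ne0$ has degree at most $r$, then for all but at most $N^\epsilon$ symbols $b$,
\[
|P|\ge\delta\norm P/2\quad\text{on }Q_b .
\]
Consequently, the hypothesis of Lemma \ref{lem:peel} holds with $\beta_j=N^{-(1-\epsilon)j}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:gp}(b), the number of symbols with $|P(p(b))|<\delta\norm P$ is at most $\sum_{j<rd}\binom nj\le2^{nH(r/s)}\le N^\epsilon$. A monomial of degree at most $r$ is $r$-Lipschitz on $Q$ for the $\ell^\infty$ norm. Hence
\begin{equation}\label{eq:osc}
|P(x)-P(p(b))|\le r\norm P/\rho\qquad(x\in Q_b).
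\end{equation}
This proves the first claim. Applying it to the polynomials $P\circ\varphi_w$, we see that the zero set of $P$ meets at most $N^{\epsilon j}$ cylinders of level $j$. Finally, $\beta_1\le N^{-1/2}\le1/4$ because $s\ge4$.
\end{proof}

\subsection{Semi-algebraic units}
For units of bounded degree, the entropy bound survives with an arbitrarily small loss in the exponent.

\begin{thm}\label{thm:semi}
For all $r\ge1$ and $0<\epsilon\le1/2$ there is $s$ with the following property. In every dimension $d$, there is a ReLU map \eqref{eq:f} of depth $1$, width $(2^{s+1}-1)d$ and entropy $h=sd$ on $\Lambda$, such that the following holds whenever $1\le l<k$ and $d_1d_2^l\le r$. Every network of $(t,d_1,d_2)$ units and depth $l$ that is within $1/32$ of $F_k$ in $L^1(\mu)$ has more than
\[
\frac1{2t}\,2^{(1-\epsilon)h\lfloor(k-1)/l\rfloor}
\]
nodes.
\end{thm}

\begin{proof}
Combine Lemma \ref{lem:poly} with Lemma \ref{lem:peel}(b) for $u=\lfloor(k-1)/l\rfloor$.
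\end{proof}

In particular, fix $L\ge2$ and $t,d_1,d_2$, and take $k=L$ and $l=L-1$. Then a ReLU network of depth $L$ and width $m$ can require $2^{\Omega(m)}$ semi-algebraic units in depth $L-1$.

\subsection{Smooth activations}
A smooth node is not a polynomial on any cylinder. However, if its input varies slowly, it is very close to a Taylor polynomial on every cylinder of the next level. If its input varies quickly, it is saturated on most of them.

\begin{thm}\label{thm:smooth}
Let $\sigma$ be regular, $L\ge2$ and $C\ge1$. There are $c,\kappa,m_0>0$ such that the following holds for all $m\ge m_0$ and $B\ge2^{m^\kappa}$. There are a probability measure $\mu$ on a unit cube, and a $\sigma$-network $G$ of depth $L$ and width $m$, with weights and biases bounded by $B$ and $|G|\le2$ on the support of $\mu$, such that
\[
\norm{g-G}_{L^1(\mu)}>1/32
\]
for every $\sigma$-network $g$ of depth $L-1$ and width $2^{cm}$ with weights bounded by $B^C$.
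\end{thm}

\begin{proof}
Put
\[
K=\lceil C(L+5)\rceil,\qquad E=(K+2)L,\qquad r=(3E)^L .
\]
Choose $s$ as in Lemma \ref{lem:poly} with $\epsilon=1/2$, and let
\[
d=\lfloor m/(2q-1)\rfloor,\qquad\rho=B^{1/(L+5)},\qquad c=s/(8q).
\]
Choose $V$ with $\delta\ge2^{-\operatorname{poly}(d)}$. Below, implicit constants depend only on $\sigma,L,C$. We need $\rho$ to exceed such constants and fixed powers of $1/\delta$ and $2^m$. This holds if $\kappa$ and $m_0$ are large.

\emph{The deep network.} Write $\ell_\pm(z)=\alpha_\pm z+\zeta_\pm$, and put
\[
\Theta(z)=
\begin{cases}
\big(\sigma(z+1)-\sigma(z)-\alpha_-\big)/(\alpha_+-\alpha_-),&\alpha_+\ne\alpha_-,\\[2pt]
\big(2\sigma(z)-\sigma(2z)-\zeta_-\big)/(\zeta_+-\zeta_-),&\alpha_+=\alpha_- .
\end{cases}
\]
Then $\Theta$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$, faster than any power. Choose $z_0$ with $\sigma'(z_0)\ne0$, and let $\gamma=\rho^{-L-2}$. In \eqref{eq:f}, replace $\theta_a(x_i)$ by $\Theta(\rho(x_i-a/q))$, and replace $(x_i)_+$ by
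\[
\frac{\sigma(z_0+\gamma x_i)-\sigma(z_0)}{\gamma\sigma'(z_0)}=x_i+O(\gamma)\qquad(0\le x_i\le1).
\]
We obtain a $\sigma$-network $\tilde f$ of depth $1$ and width $(2q-1)d\le m$. On every $R_b$ we have $|x_i-a/q|\ge1/(4q)$, and hence $\lVert\tilde f-f\rVert_\infty\le\rho^{-L}$ there.

For $x\in\Lambda$ and $j\le L$, induction gives $\lVert\tilde f^j(x)-f^j(x)\rVert_\infty\le j\rho^{j-1-L}$. Indeed, this error is below $1/(16q)$, so both points lie in the same $R_b$, where $f$ is $\rho$-Lipschitz. Let $G$ be the first coordinate of $\tilde f^L$. Then
\begin{equation}\label{eq:G}
|G-F_L|\le L/\rho\quad\text{on }\Lambda .
\end{equation}
Each node of $\tilde f$ reads one coordinate, with parameters of size $O(\rho)$, and the output parameters have size $O(\rho^{L+3})$. So all parameters of $G$ have size $O(\rho^{L+4})\le B$.

\emph{The shallow network.} Let $g$ have $l\le L-1$ layers, width $M\le2^{cm}\le\rho$, and weights bounded by $\rho^K$. Put $\eta_j=j\rho^{(K+2)(j-1)-E}$. Call a word $w$ of length $j$ \emph{good} if every node of layer $j$, composed with $\varphi_w$, is uniformly within $\eta_j$ on $Q$ of a polynomial of degree at most $(3E)^j$. Layer $0$ consists of the input coordinates, so the empty word is good.

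Let $w$ be good of length $j<l$, and consider a node of layer $j+1$. Its pre-activation, composed with $\varphi_w$, is within $\rho^{K+1}\eta_j$ of a polynomial $P$ of degree at most $(3E)^j\le r$. As $\sigma$ is $\rho$-Lipschitz, the node is within $\rho^{K+2}\eta_j$ of $\sigma(P)$. There are two cases.

Suppose that $\norm P\le\rho^{1/2}$. By \eqref{eq:osc}, $|P-P(p(b))|\le\rho^{-1/3}$ on every $Q_b$. Expand $\sigma$ about $P(p(b))$ to order $3E$. The remainder is $O(\rho^{-E-1/3})$. So on every $Q_b$, the function $\sigma(P)$ is within $\rho^{-E}$ of a polynomial of degree at most $(3E)^{j+1}$.

Suppose instead that $\norm P>\rho^{1/2}$. By Lemma \ref{lem:poly}, for all but at most $\sqrt N$ symbols $b$, we have $|P|\ge\delta\rho^{1/2}/2\ge\rho^{1/3}$ on $Q_b$. For such $b$, the sign of $P$ is constant on $Q_b$. Hence $\sigma(P)$ is within $\rho^{-E}$ of one of the polynomials $\ell_\pm(P)$ there.

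Since $\rho^{K+2}\eta_j+\rho^{-E}\le\eta_{j+1}$, the word $wb$ is good for all but a fraction $M/\sqrt N$ of the symbols $b$. For large $m$ we have $\sqrt N\ge2^{2cm}\ge2LM$. So at least half of the words of length $l$ are good.

If a word $w$ of length $L-1$ begins with a good word of length $l$, then $g\circ\varphi_w$ is within $\rho^{K+1}\eta_l\le L/\rho$ of a polynomial of degree at most $r$ on $Q$. Also $F_L\circ\varphi_w=F_1$. By Lemma \ref{lem:peel}(a) and \eqref{eq:G},
\[
\norm{g-G}_{L^1(\mu)}\ge\frac12\Big(\frac9{128}-\frac L\rho\Big)-\frac L\rho>\frac1{32}.\qedhere
\]
\end{proof}

\section{Conclusion}

We have shown that compressing a ReLU network of depth $L$ and width $m$ to depth $l$ costs width $2^{\Theta(mL/l)}$ in the worst case, up to a factor $l$. The exponent is an entropy per layer, as in the one-dimensional bound of \cite{BZL20}. In high dimension, however, one layer can produce entropy proportional to its width, and for a horseshoe in general position a shallower network must pay for all of it. The same horseshoes separate all adjacent fixed depths for semi-algebraic units and for the usual smooth activations.

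Our hard distributions have structure at exponentially small scales. Some feature of this kind seems necessary at present. Vardi and Shamir \cite{VS20} showed that, under distributions with polynomially bounded support and conditional densities, a superpolynomial separation between fixed depths with at least three hidden layers would settle open problems on threshold circuits. Several questions remain. We have not determined the constant in the exponent of $W(m,L,l)$, or whether $\lfloor l/2\rfloor$ can be replaced by $l$ in Theorem \ref{thm:upper}. The constants in Section \ref{sec:other} deteriorate quickly with the depth, and we do not know whether the bound on the weights in Theorem \ref{thm:smooth} can be removed.

\appendix

\section{General position of the horseshoe}\label{app}

We use the Sauer--Shelah lemma \cite{Sau72,She72}: if $S\subset\{0,1\}^n$ has more than $\sum_{j<v}\binom nj$ elements, then there are $v$ coordinates on which $S$ takes all $2^v$ values.

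\begin{proof}[Proof of Lemma \ref{lem:gp}]
For each of the finitely many configurations in (a) and (b), we exhibit a square matrix whose determinant is a nonzero polynomial in the entries of $V$. To show that it is nonzero, we may evaluate it at any real matrix $V$, not necessarily one near $V_0$.

For (a), fix $J$ and affinely independent symbols $b_0,\dots,b_{|J|}$. Consider the matrix with entries $(V(b_i-b_0))_j$, where $1\le i\le|J|$ and $j\in J$. The vectors $b_i-b_0$ are linearly independent. So the rows of $V$ indexed by $J$ can be chosen to make this matrix the identity.

For (b), fix $S$. By the Sauer--Shelah lemma, $S$ takes all values on some set of $rd$ coordinates. Split this set into $d$ groups of size $r$, and let row $i$ of $V$ be the indicator of group $i$. For this $V$, the set $p(S)$ is a translate of $\{0,\dots,r\}^d$, on which no nonzero polynomial of degree at most $r$ vanishes. Let $D=\binom{d+r}r$. Then there are $D$ symbols in $S$ for which the matrix of values of the $D$ monomials of degree at most $r$ at the points $p(b)$ is invertible. This is the matrix we attach to $S$.

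The product of all these determinants is a nonzero polynomial in $V$. Outside its zero set, which has measure zero, all the matrices are invertible. There are finitely many of them, so (a) and (b) hold with some $\delta>0$.

For the quantitative statement, note that there are at most $2^dN^{d+1}+N^D$ different matrices. Each has size at most $D$, and its determinant has degree at most $rD$. For fixed $r$ and $s$, the product therefore has degree $\Delta\le2^{\operatorname{poly}(d)}$. Put $T=8qn(\Delta+1)$. The product does not vanish on the whole grid
\[
V_0+T^{-1}\{0,\dots,\Delta\}^{d\times n},
\]
and every matrix in this grid is within $1/(8qn)$ of $V_0$ entrywise. Choose $V$ in the grid where the product is nonzero.

The points $p(b)$ lie in $Q\cap T^{-1}\mathbb Z^d$. Hence the entries of our matrices lie in $[-1,1]\cap T^{-r}\mathbb Z$, and their determinants have absolute value at least $T^{-rD}$. By Cramer's rule, the entries of their inverses are at most $D!\,T^{rD}$ in absolute value. So (a) and (b) hold with
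\[
\delta=\big(D^2\,D!\,T^{rD}\big)^{-1}\ge2^{-\operatorname{poly}(d)}.\qedhere
\]
\end{proof}

\end{document}
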